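\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\Xv}{\mathbf{X}}
\DeclareMathOperator{\Cov}{Cov}

\title{Federated Learning with Collaborative Relaying:\\ A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative relaying lets the clients of a federated learning system forward one another's updates when their links to the parameter server (PS) fail. Its convergence guarantee, due to Yemini, Saha, Ozfatura, G\"und\"uz and Goldsmith, rests on a long moment computation and on three estimates imported from the analysis of FedPAQ. We give a short, self-contained proof. Each client is compared with noiseless gradient descent, the error at the PS splits into three orthogonal parts, and the resulting inequality telescopes. The guarantee is false as originally printed, because it omits a noise term and misstates the initial transient; we show this with two quadratic examples. We prove the corrected guarantee for the same algorithm and step-sizes, in a stronger form: the relaying term is smaller by a factor equal to the number of local steps, and the term that is quadratic in that number disappears.
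\end{abstract}

\section{Introduction}

In federated learning (FL), clients run stochastic gradient descent (SGD) on their own data and a parameter server (PS) periodically combines their updates \cite{mcmahan}. Over a wireless network, some of these updates are lost to blocked links. Yemini \emph{et al.}\ \cite{colrel} address this with collaborative relaying (ColRel), in which every client uploads a weighted sum of the updates it has heard. Their main theorem bounds the mean squared distance to the optimum after $r$ rounds by a quantity of order $1/r$. The network enters the bound through a single number $S$, which they then minimize over the relaying weights.

Three effects have to be controlled in such a bound: the bias of the local runs, their noise, and the randomness of the links. The idea of this paper is to obtain all three from one estimate on a single client, namely that $k$ steps of SGD with step-size $\eta$ stay within mean squared distance $k\eta^2\sigma^2$ of gradient descent. The clients are then combined only once per round, by orthogonality. The one outside result we use is a textbook inequality for smooth, strongly convex functions.

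The inequality printed in \cite[Theorem 1]{colrel} does not hold as it stands, so what we prove is a corrected statement. Section~\ref{sec:original} gives the counterexamples and shows that our bound implies the original one, with its original constants, once the errors are repaired. Our numbering and comments refer to the arXiv version of \cite{colrel}.

\paragraph*{Related works}
The only earlier proof for ColRel that we know of is that of \cite{colrel}; the case of reliable inter-client links is stated in \cite{isit}. It passes through four intermediate lemmas. The error of the averaged model, the length of a local update, and the solution of the final recursion are taken from Lemmas 2, 3 and 5 of the FedPAQ paper \cite{fedpaq}. The use of a noiseless reference trajectory already appears in \cite{fedpaq}, and the separation of the link noise by orthogonality appears in \cite{colrel}.

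For perfect links, the standard analysis follows the average of the clients' models through every local step \cite{stich,khaled,woodworth}. It combines a descent inequality for this average with a bound on the disagreement between clients. For constant step-sizes, it gives a lower-order term with better dependence on the condition number than that of \cite{colrel} or ours \cite[Theorem 1]{khaled}. To cover ColRel along that route, one must also estimate the length of the local updates and handle the decaying step-size. Our proof needs no descent inequality and no function values.

Several of our ingredients are known. The linear growth of the mean squared deviation is the mechanism of \cite[Lemma 1]{khaled} and \cite{woodworth}. The gap between the mean of SGD and gradient descent is the \emph{iterate bias} of Glasgow, Yuan and Ma \cite{glasgow}, who determined its order; see also \cite[Appendix F]{wang}. The variance of the sum of the aggregation weights is used for client sampling in \cite{fraboni}, and telescoping with polynomial weights is standard \cite{lacoste,stich}. Our contribution is to show that these elementary steps alone give the whole theorem, with explicit constants.

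\subsection{Main Contributions}
\begin{itemize}
\item We prove the convergence rate of ColRel from two short lemmas and a telescoping sum. No result of \cite{colrel} or \cite{fedpaq} is used.
\item We identify $S$ as the variance of the total weight received by the PS. One covariance identity then replaces the computation in \cite[Appendix C]{colrel}.
\item We correct the statement of \cite[Theorem 1]{colrel} and sharpen it. With $\T$ local steps per round, the relaying term improves by a factor of $\T$ and the term proportional to $(\T-1)^2$ is removed.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} bounds the relaying error and states the theorem, which is proved in Appendix~\ref{app:main}. Section~\ref{sec:original} compares it with the original statement, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

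We work in the setting of \cite{colrel}. Client $i\in[n]$ has a loss $f_i:\mathbb{R}^d\to\mathbb{R}$. The PS starts from a deterministic model $\xv^{(0)}$ and seeks the minimizer $\xv^\star$ of $f\triangleq\frac1n\sum_i f_i$.

\subsection{Local Training at the Clients}
In round $r\ge0$, client $i$ starts from the global model, $\xv_i^{(r,0)}=\xv^{(r)}$, and takes $\T\geq1$ steps
\begin{equation}\label{eq:local}
\xv_i^{(r,k+1)}=\xv_i^{(r,k)}-\eta_r\, g_i\big(\xv_i^{(r,k)}\big),\qquad 0\le k<\T,
\end{equation}
where $g_i$ is a stochastic gradient. As usual, each evaluation of a stochastic gradient uses a fresh, independent sample. (Independence across clients is implicit in \cite{colrel}, where it gives the factors $\sigma^2/n$ in Lemma 4.)

\subsection{Communication Model}
In each round, $\tau_j\sim\text{Bernoulli}(p_j)$ indicates that client $j$ reaches the PS, and $\tau_{ij}\sim\text{Bernoulli}(p_{ij})$ indicates that client $i$ reaches client $j$, with $p_{ii}=1$. We suppress the round index. The links of a round are independent of the other rounds and of the gradient samples. The $\tau_j$ are independent of each other and of the inter-client links. Two distinct inter-client links are independent unless one is the reverse of the other. For such a pair, as in \cite[Sections II-B and IV]{colrel},
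\[
E_{\{i,j\}}\triangleq\E[\tau_{ij}\tau_{ji}]\ge p_{ij}p_{ji}.
\]

\subsection{Relaying and PS Aggregation}
Client $j$ gives weight $\alpha_{ji}\ge0$ to the update of client $i$, if it hears it, and transmits the weighted sum. The PS adds what it receives and divides by $n$. Thus
\begin{equation}\label{eq:ps}
\xv^{(r+1)}=\xv^{(r)}+\frac1n\sum_{i\in[n]}w_i\big(\xv_i^{(r,\T)}-\xv^{(r)}\big),
\qquad w_i\triangleq\sum_{j\in[n]}\tau_j\tau_{ij}\alpha_{ji}.
\end{equation}

\section{Relaying Error and Expected Suboptimality Gap}\label{sec:main}

\subsection{The Error of Unbiased Relaying}
The unbiasedness condition of \cite{colrel} is
\begin{equation}\label{eq:unbiased}
\E w_i=\sum_{j\in[n]}p_jp_{ij}\alpha_{ji}=1\qquad\text{for all } i\in[n],
\end{equation}
and the network parameter defined there is
\begin{align*}
S\triangleq{}&\sum_{i,j,l}p_j(1-p_j)p_{ij}p_{lj}\alpha_{ji}\alpha_{jl}
+\sum_{i,j}p_jp_{ij}(1-p_{ij})\alpha_{ji}^2\\
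&+\sum_{i,j}p_ip_j\big(E_{\{i,j\}}-p_{ij}p_{ji}\big)\alpha_{ji}\alpha_{ij}.
\end{align*}

\begin{lemma}[Relaying error]\label{lem:relay}
We have $S=\operatorname{Var}(\sum_i w_i)$. If \eqref{eq:unbiased} holds and the family of random vectors $(\uv_i)_{i\in[n]}$ is independent of the links of the round, then
\[
\E\Big\|\sum_i(w_i-1)\uv_i\Big\|^2\le S\max_i\E\|\uv_i\|^2 .
\]
\end{lemma}

\begin{proof}
The uplinks are independent of the inter-client links, so
\[
\Cov(\tau_j\tau_{ij},\tau_k\tau_{lk})
=p_{ij}p_{lk}\Cov(\tau_j,\tau_k)+\E[\tau_j\tau_k]\Cov(\tau_{ij},\tau_{lk})\ge0 .
\]
The first term vanishes unless $k=j$. The second vanishes unless $i\ne j$ and $(l,k)$ is $(i,j)$ or $(j,i)$. After multiplying by $\alpha_{ji}\alpha_{kl}$ and summing, these three cases give the three sums in $S$. Hence the numbers $\Cov(w_i,w_l)$ are nonnegative and add up to $S$. The expectation to be bounded equals $\sum_{i,l}\Cov(w_i,w_l)\,\E\langle\uv_i,\uv_l\rangle$, and the Cauchy--Schwarz inequality finishes the proof.
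\end{proof}

\subsection{Expected Suboptimality Gap}
The assumptions on the losses are those of \cite{colrel}.

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:noise}
For all $i$ and $\xv$, $\E g_i(\xv)=\nabla f(\xv)$ and $\E\|g_i(\xv)-\nabla f_i(\xv)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:convex}
Each $f_i$ is $\mu$-strongly convex, where $\mu>0$.
\end{assumption}

It follows that $f$ is $L$-smooth and $\mu$-strongly convex. Since the mean minimizes the mean squared error, we also have $\E\|g_i(\xv)-\nabla f(\xv)\|^2\le\sigma^2$. Write
\[
D_r\triangleq\E\|\xv^{(r)}-\xv^\star\|^2,\qquad t_r\triangleq r\T+1,\qquad
\kappa\triangleq\frac L\mu,\qquad \beta\triangleq\frac{2\kappa^2S}{n^2}.
\]
In the notation of \cite{colrel}, $\beta=B/\mu^2$.

\begin{theorem}[Expected distance to optimality]\label{thm:main}
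Let $\eta_r=4/(\mu t_r)$, and define
\[
C_0\triangleq\frac{16\sigma^2}{\mu^2n},\qquad
C_1\triangleq\frac{32\sigma^2S}{\mu^2n^2},\qquad
C_*\triangleq\frac{256eL^2\sigma^2}{\mu^4}.
\]
Let $m$ be any integer with $m\ge\max\{4(\beta+1),(2\kappa+1)/\T\}$. Under Assumptions \ref{as:smooth}--\ref{as:convex} and condition \eqref{eq:unbiased}, the iterates \eqref{eq:local}--\eqref{eq:ps} satisfy, for every $r\ge m$,
\begin{equation}\label{eq:main}
D_r\le\frac{t_m^3}{t_r^3}D_m+\frac{C_0+C_1}{t_r}+C_*\frac{\T-1}{t_r^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The leading term of \eqref{eq:main} is $16\sigma^2(n+2S)/(\mu^2n^2t_r)$. Choosing the weights to minimize $S$, as proposed in \cite{colrel}, therefore also minimizes the leading term of the corrected bound.

\section{Recovering the Original Bound}\label{sec:original}

Define
\begin{gather*}
r_0\triangleq\max\Big\{\kappa,\,4(\beta+1),\,\frac1\T,\,\frac{4n}{\mu^2\T}\Big\},\qquad
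C_2\triangleq eL^2C_0,\qquad C_3\triangleq\Big(1+\frac{2S}{n^2}\Big)C_*,\\
N_r\triangleq C_1\frac{\T}{t_r}+C_2\frac{(\T-1)^2}{t_r}+C_3\frac{\T-1}{t_r^2}.
\end{gather*}
The constants $r_0,C_1,C_2,C_3$ and the step-sizes are exactly those of \cite[Theorem 1]{colrel}, which asserts that
\begin{equation}\label{eq:printed}
D_{r+1}\le\frac{r_0\T+1}{t_r^2}D_0+N_r
\end{equation}
for all $r\ge r_0$.

\subsection{Why a Correction Is Needed}
In both examples $\T=1$, $\xv^{(0)}=\mathbf 0$, $p_i=\alpha_{ii}=1$, and all other weights are zero. Hence $S=0$ and $N_r=0$.

\begin{example}[The noise term]\label{ex:noise}
Let $d=1$, $f_i(x)=(x^2+1)/2$ and $g_i(x)=x-\zeta$, where $\zeta$ is a uniform random sign. Then $\mu=L=\sigma=1$ and $D_0=0$, so the right side of \eqref{eq:printed} is zero. However, $x^{(r+1)}=(1-\eta_r)x^{(r)}+\eta_r\bar\zeta_r$, where $\bar\zeta_r$ is an average of $n$ signs, and $\eta_3=1$. For $r\ge4$, the model $x^{(r)}$ is thus a fixed convex combination of at most $nr$ independent signs, and $D_r\ge1/(nr)$. A term of order $C_0/t_r$ is therefore necessary. The corresponding term is present in \cite[Lemma 4]{colrel} and is lost when the constants are collected.
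\end{example}

\begin{example}[The transient]\label{ex:transient}
Let $n=1$, $d=2$, $\sigma=0$ and $f(\xv)=\frac12x_1^2+2(x_2-1)^2$. Then $\mu=1$, $L=4$, $r_0=4$, $D_0=1$, and
\[
D_{r+1}=\Big(1-\frac{16}{r+1}\Big)^2D_r .
\]
This gives $D_5=3003^2$, whereas \eqref{eq:printed} asserts $D_5\le1/5$. The early step-sizes are so large that they increase the error.
\end{example}

\subsection{The Corrected Statement}
The transient can be repaired in two ways. One can measure the initial error after the early rounds, as in \cite[Theorem 1]{fedpaq}, on which \eqref{eq:printed} is modeled. Alternatively, one can keep the printed initial term and wait longer. Theorem~\ref{thm:main} gives both versions.

\begin{corollary}\label{cor:original}
In the setting of Theorem~\ref{thm:main}, let $m=\lceil\max\{r_0,(2\kappa+1)/\T\}\rceil$, which equals $\lceil r_0\rceil$ whenever $\T\ge3$.
\begin{enumerate}
\item[(a)] For every $r\ge m$,
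\[
D_{r+1}\le\frac{t_m^2}{t_r^2}D_m+N_r+\frac{C_0}{t_r}.
\]
\item[(b)] There is an $r_1$, depending only on $n,\T,L,\mu,S$, such that for every $r\ge r_1$,
\[
D_{r+1}\le\frac{r_0\T+1}{t_r^2}D_0+N_r+\frac{C_0}{t_r}.
\]
\end{enumerate}
In both parts, $C_0/t_r$ can be omitted if $2S(\T-1)/n+eL^2(\T-1)^2\ge1$. In that case \eqref{eq:printed} holds as printed for $r\ge r_1$.
\end{corollary}

The deduction is given in Appendix~\ref{app:cor}.

\textbf{Remark:} Example~\ref{ex:transient} also accounts for the form of (a). There $D_5>D_4$, so $m$ cannot always be taken equal to $\lceil r_0\rceil$. With the prescribed value $m=9$ we have $D_{10}=0.36\,D_9>D_9/t_9$, so $t_m^2$ cannot be replaced by $t_m$.

\section{Conclusion}\label{sec:conclusion}
The convergence rate of ColRel follows from the distance between one SGD run and gradient descent, together with the variance of the total received weight. This argument corrects the original guarantee and improves its dependence on the number of local steps. It uses the network only through Lemma~\ref{lem:relay}. It therefore applies to any aggregation weights of mean one that are independent of the past and of the gradient samples, with $\sum_{i,l}|\Cov(w_i,w_l)|$ in place of $S$.

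\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Translate the coordinates so that $\xv^\star=\mathbf 0$. We use the standard fact that the gradient step $G(\xv)\triangleq\xv-\eta\nabla f(\xv)$ satisfies
\begin{equation}\label{eq:contract}
\|G(\xv)-G(\yv)\|\le(1-\mu\eta)\|\xv-\yv\|\qquad\text{for } 0<\eta\le\frac2{L+\mu}.
\end{equation}
Indeed, put $\zv=\xv-\yv$ and $\hv=\nabla f(\xv)-\nabla f(\yv)$. Every $L$-smooth, $\mu$-strongly convex $f$ obeys $\|\hv\|\ge\mu\|\zv\|$ and $(L+\mu)\langle\hv,\zv\rangle\ge\mu L\|\zv\|^2+\|\hv\|^2$ \cite[Theorem 2.1.12]{nesterov}. Hence
\[
\|\zv-\eta\hv\|^2\le\Big(1-\frac{2\eta\mu L}{L+\mu}\Big)\|\zv\|^2-\eta\Big(\frac2{L+\mu}-\eta\Big)\|\hv\|^2\le(1-\mu\eta)^2\|\zv\|^2 .
\]

\begin{lemma}[One client]\label{lem:client}
Let $0<\eta\le2/(L+\mu)$ and $q\triangleq(1-\mu\eta)^\T$. Let $\Xv$ be the result of $\T$ SGD steps of any client from a fixed point $\xv$, and let $\yv\triangleq G^\T(\xv)$. Then
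\begin{align}
\|\yv\|&\le q\|\xv\|, & \|\yv-\xv\|&\le\kappa(1-q)\|\xv\|,\label{eq:gd}\\
\E\|\Xv-\yv\|^2&\le v\triangleq\T\eta^2\sigma^2, & \|\E\Xv-\yv\|&\le b\triangleq\T\sqrt{\T-1}\,L\eta^2\sigma.\label{eq:sgd}
\end{align}
\end{lemma}

\begin{proof}
Let $\xv_k$ and $\yv_k$ be the SGD and gradient descent iterates. Since $G(\mathbf 0)=\mathbf 0$, \eqref{eq:contract} gives $\|\yv_k\|\le(1-\mu\eta)^k\|\xv\|$. Summing $\|\yv_{k+1}-\yv_k\|\le\eta L\|\yv_k\|$ over $k<\T$ completes \eqref{eq:gd}.

The difference $\xv_{k+1}-\yv_{k+1}$ is $G(\xv_k)-G(\yv_k)$ plus conditionally centered noise of variance at most $\eta^2\sigma^2$. By \eqref{eq:contract} and induction, $\E\|\xv_k-\yv_k\|^2\le k\eta^2\sigma^2$. The case $k=\T$ is the first bound in \eqref{eq:sgd}. The second follows from
\[
\|\E\Xv-\yv\|=\eta\Big\|\sum_{k<\T}\E\big[\nabla f(\xv_k)-\nabla f(\yv_k)\big]\Big\|
\le\eta L\sum_{k<\T}\sqrt k\,\eta\sigma\le b.\qedhere
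\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $r\ge m$ and put $\eta=\eta_r$ and $\epsilon=\T/t_r$, so that $t_{r+1}=(1+\epsilon)t_r$ and $\T\mu\eta=4\epsilon$. The two conditions on $m$ give $4\epsilon(\beta+1)\le1$ and $\eta\le2/(L+\mu)$. By Bernoulli's inequality, $1-q\le4\epsilon\le1/(\beta+1)$, so $\beta(1-q)\le q$. Therefore
\begin{equation}\label{eq:q}
q^2+\beta(1-q)^2\le q\le e^{-4\epsilon}\le(1+\epsilon)^{-4}.
\end{equation}

Condition on the rounds before $r$, and write $\xv=\xv^{(r)}$ and $\Xv_i=\xv_i^{(r,\T)}$. Then \eqref{eq:ps} reads
\[
\xv^{(r+1)}=\frac1n\sum_i\E\Xv_i+\frac1n\sum_i(\Xv_i-\E\Xv_i)+\frac1n\sum_i(w_i-1)(\Xv_i-\xv).
\]
The first part is deterministic, the second is centered, and the third is centered given all the $\Xv_i$. The three parts are thus orthogonal in mean square. By Lemma~\ref{lem:client}, the first has norm at most $q\|\xv\|+b$, and the second is an average of $n$ independent vectors of variance at most $v$. To the third we apply Lemma~\ref{lem:relay}, using
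\[
\E\|\Xv_i-\xv\|^2\le2\|\yv-\xv\|^2+2\E\|\Xv_i-\yv\|^2\le2\kappa^2(1-q)^2\|\xv\|^2+2v.
\]
Adding the three contributions gives
\[
\E\|\xv^{(r+1)}\|^2\le(q\|\xv\|+b)^2+\beta(1-q)^2\|\xv\|^2+\Big(\frac1n+\frac{2S}{n^2}\Big)v .
\]
Now use $(q\|\xv\|+b)^2\le(1+\epsilon)(q^2\|\xv\|^2+b^2/\epsilon)$ and \eqref{eq:q}, insert the values of $v$ and $b$, and remove the conditioning:
\[
D_{r+1}\le\frac{D_r}{(1+\epsilon)^3}+(C_0+C_1)\frac{\T}{t_r^2}+\frac{1+\epsilon}{e}\,C_*(\T-1)\frac{\T}{t_r^3}.
\]
Multiply by $t_{r+1}^3=(1+\epsilon)^3t_r^3$. Since $\epsilon\le1/4$, we have $(1+\epsilon)^3\le2$ and $(1+\epsilon)^4\le e$. Also $2\T t_r\le t_{r+1}^2-t_r^2$ and $\T=t_{r+1}-t_r$. Hence
\[
t_{r+1}^3D_{r+1}-t_r^3D_r\le(C_0+C_1)\big(t_{r+1}^2-t_r^2\big)+C_*(\T-1)(t_{r+1}-t_r).
\]
Summing from round $m$ proves \eqref{eq:main}.
\end{proof}

\section{Proof of Corollary \ref{cor:original}}\label{app:cor}

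Since $C_*\le C_3$, we have
\begin{equation}\label{eq:compare}
\frac{C_0+C_1}{t_r}+C_*\frac{\T-1}{t_r^2}\le N_r+\frac{C_0}{t_r}.
\end{equation}
The term $C_0/t_r$ on the right is unnecessary when $C_0\le C_1(\T-1)+C_2(\T-1)^2$, which follows from the condition stated in the corollary. Part (a) follows from \eqref{eq:main} at round $r+1$, from \eqref{eq:compare}, and from $t_m\le t_r\le t_{r+1}$.

For (b), a crude bound on the first $m$ rounds suffices. Again let $\xv^\star=\mathbf 0$. As $\eta_r\le4/\mu$ in every round, each local step satisfies
\[
\E\|\xv_i^{(r,k+1)}\|^2\le(1+4\kappa)^2\,\E\|\xv_i^{(r,k)}\|^2+nC_0 .
\]
Let $M_r=\max_i\E\|\xv_i^{(r,\T)}\|^2$. The model $\xv^{(r+1)}$ is the average of the local models plus an orthogonal relaying error, so Lemma~\ref{lem:relay} gives $D_{r+1}\le M_r+2Sn^{-2}(M_r+D_r)$. Iterating these linear bounds yields $t_m^3D_m\le K(D_0+C_0)$, where $K$ depends only on $n,\T,L,\mu,S$. Choose $r_1\ge m$ with $t_{r_1}\ge K$. For $r\ge r_1$,
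\[
\frac{t_m^3}{t_{r+1}^3}D_m+\frac{C_0}{t_{r+1}}
\le\frac{D_0+C_0}{t_{r+1}^2}+\frac{C_0}{t_{r+1}}
\le\frac{D_0}{t_r^2}+\frac{C_0}{t_r}.
\]
Inserting this into \eqref{eq:main} at round $r+1$ and applying \eqref{eq:compare} proves (b).\hfill$\square$

\end{document}
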